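# Deriving a Skeleton-Minimal *I*-map of a Belief Network Relative to a Tiered Target Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Matzkevich and Abramson, as corrected by Peña, turns a belief network (BN) into its minimal *I*-map relative to a total ordering of its nodes. This paper asks a wider question: *If the target is only a partial order, can we still efficiently derive an I-map that agrees with it and cannot be improved?* We show that we can whenever the target is *tiered*, that is, when it orders groups of variables and leaves each group unordered. For a BN with $n$ nodes and $m$ arcs, our method derives such an *I*-map by arc reversals in time $O(n^3(n+m))$. No *I*-map that agrees with the tiers has a strict subset of its adjacencies, or a strict superset of its independencies. We also prove that these two notions of optimality coincide for tiered targets. The result does not extend to all partial orders unless $P=NP$: with three tiers and a set of disjoint precedence pairs, it is *NP*-complete to decide whether any independency at all can be kept. For BN's without v-structures, every partial order can be handled in polynomial time.

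## 1 INTRODUCTION AND MOTIVATION

A BN must often be rearranged so that its arcs agree with an order imposed from outside. Matzkevich and Abramson [9] met this task while combining the networks of several experts. Given a directed acyclic graph (DAG) $D$ and a total ordering $\alpha$, their main theorem states that a certain sequence of arc reversals yields $D_\alpha$, the minimal *I*-map of $D$ relative to $\alpha$. Peña [12] showed that their methods can fail as stated, corrected them, and proved the theorem for the corrected versions.

That theorem needs the position of every node, and applications often supply much less. To invert a generative model, one asks only that the observed variables precede the hidden ones [10, 17]. In longitudinal studies, variables are grouped by period, with no order inside a period; such groups are called *tiers* [1]. One could complete the target arbitrarily and apply the theorem, but a poor completion introduces arcs that the target never required. This leaves two questions:

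- Given a DAG and a tiered target, can we efficiently derive an *I*-map that no other completion of the target improves?

- Can the same be done when the target is an arbitrary partial order?

Earlier work gives partial answers to the first question. Webb et al. [17] treat the two tiers of an inversion, and guarantee that no single arc of their output can be deleted. Every $D_\alpha$ has that property, however poor $\alpha$ may be. Chickering and Meek [4] show that greedy search reaches an *I*-map with a maximal set of independencies, but they impose no target and give no polynomial time bound. Larsen et al. [6] add tiers to that search, assuming that the underlying DAG already agrees with them.

We answer the first question affirmatively for every DAG and every tiered target (Theorem 4). When each tier is a single node, our statement reduces to the corrected theorem of [9, 12]. We also show that, for tiers, having a minimal set of adjacencies is equivalent to having a maximal set of independencies (Theorem 5). Both notions refer to set inclusion; we do not claim the smallest possible *number* of arcs. The answer to the second question is negative unless $P=NP$ (Theorem 6), although two further classes of instances remain tractable (Theorem 7).

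## 2 ILLUSTRATIONS

Three small examples show what a method must decide. First, let $D$ be
$$b_1\leftarrow h_1\to c\leftarrow h_2\to b_2,$$
with first tier $\{b_1,b_2,c\}$ and second tier $\{h_1,h_2\}$. The completion $(c,b_1,b_2,h_1,h_2)$ gives a minimal *I*-map with nine arcs. The completion $(b_1,b_2,c,h_1,h_2)$ gives the same adjacencies except for $b_1b_2$, and so recovers the independence of $b_1$ and $b_2$. No arc of $D$ lies within a tier, so the topological order of $D$ does not distinguish the two choices.

Second, let $D$ be $p\to q\to s$, with tiers $\{s\}$ and $\{p,q\}$. Keeping the order of $D$ in the second tier gives $(s,p,q)$ and a complete DAG. The completion $(s,q,p)$ loses no independency. An arc may therefore have to be reversed even though the target permits it.

Third, let $D$ be $a\to b\leftarrow h\to c\leftarrow d$, with $h$ alone in the second tier. The completion $(a,d,b,c,h)$ joins $a$ to $c$ but not $b$ to $d$, and $(a,d,c,b,h)$ does the opposite. No completion avoids both edges. Unlike a total ordering, a tiered target need not have a unique best answer.

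The first two examples call for different remedies. In the second, the nodes to be ordered are ancestors of an earlier tier; in the first, $b_1,b_2,c$ are not. Our method splits every tier according to this distinction.

## 3 PRELIMINARIES

Throughout, $D$ is a DAG on a set $V$ of $n$ nodes, with $m$ arcs. The *family* of a node consists of the node and its parents. Every node counts as its own ancestor and descendant, and $An(W)$ is the set of ancestors in $D$ of members of $W$. The *skeleton* $K(H)$ of a DAG $H$ is its set of adjacent pairs. A *v-structure* is a triple $u\to w\leftarrow v$ with $u,v$ nonadjacent.

We write $G\le H$ if $H$ is an *I*-map of $G$, meaning that every *d*-separation of $H$ holds in $G$. Two DAG's are *equivalent* if each is an *I*-map of the other. This happens exactly when they have the same skeleton and v-structures [16]. An arc $y\to x$ is *covered* if the parents of $x$ are precisely $y$ and the parents of $y$. Reversing a covered arc gives an equivalent DAG [3].

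An *ordering* is always total. A *target* is a strict partial order $\prec$ on $V$. It is *tiered* if $V$ has a partition $V_1,\dots,V_k$ such that $u\prec v$ exactly when $u$ lies in an earlier part than $v$.

**Definition 1**: *A* **solution** *is an I-map of $D$ that is consistent with some ordering extending $\prec$. A solution $H$ is* **skeleton-minimal** *if no solution $G$ has $K(G)\subsetneq K(H)$. It is* **inclusion-optimal** *if every solution $G\le H$ is equivalent to $H$.*

For $W\subseteq V$, let $M(W)$ be the moral graph on $An(W)$. It joins two nodes when both belong to the family of some node of $An(W)$.

**Definition 2**: *Distinct nodes $u,v\in W$ are* **linked over** *$W$ if $M(W)$ has a path between them with no interior node in $W$. The set of nodes linked to $v$ over $W$ is $B(v,W)$, and $B[v,W]=B(v,W)\cup\{v\}$.*

By the moralization criterion [7], $u$ and $v$ are linked over $W$ exactly when $W\setminus\{u,v\}$ does not *d*-separate them. We write $B_G$ when the DAG in question is $G$ rather than $D$.

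For an ordering $\alpha$, let $W_\alpha(v)$ consist of $v$ and its predecessors. Let $D_\alpha$ be the DAG in which each $v$ has parent set $B(v,W_\alpha(v))$, and put $K(\alpha)=K(D_\alpha)$. This is the boundary DAG of $D$ relative to $\alpha$.

**Theorem 1** [11]: *A DAG consistent with $\alpha$ is an I-map of $D$ if and only if it contains every arc of $D_\alpha$.*

An *arc reversal* adds the arcs needed to cover an arc, and then reverses it. By the *corrected* **METHOD A** we mean that of [9], with its initial sequence built by always removing the sink that comes last in $\alpha$.

**Theorem 2** [9, 12]: *The corrected* **METHOD A** *transforms $D$ into $D_\alpha$ by arc reversals, in time $O(n^3)$.*

We also need some facts about undirected graphs. An ordering is *perfect* for a graph if the earlier neighbors of each node form a clique. A graph is *chordal* if it has a perfect ordering. Given a graph $\Gamma$ and an ordering $\alpha$, the graph $\Gamma_\alpha$ joins $u$ and $v$ when $\Gamma$ has a path between them whose interior nodes all come after both. (Our orderings are the reverses of elimination orderings.)

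**Theorem 3** [14, 15, 2]:

*(i) The ordering $\alpha$ is perfect for $\Gamma_\alpha$, and $\Gamma_\alpha$ lies in every supergraph of $\Gamma$ for which $\alpha$ is perfect.*

*(ii) Given a chordal graph and a clique, a perfect ordering that begins with the clique can be found in linear time.*

*(iii) Given $\Gamma$ with $e$ edges and $\Gamma_\alpha$ with $e+f$ edges, an inclusion-minimal chordal supergraph of $\Gamma$ inside $\Gamma_\alpha$ can be found in time $O(f(e+f))$.*

## 4 DERIVING DAG'S

In this section and the next, the target is tiered. For a tier $V_j$, let $C$ be the union of the earlier tiers and $Z$ the union of the later ones. Put
$$X=V_j\cap An(C),\qquad Y=V_j\setminus X,\qquad S=C\cup X.$$
Then $An(S)=An(C)\subseteq S\cup Z$. We call $X$ and $Y$ the two *blocks* of the tier.

An ordering extending the target is *normal* if, in every tier, $X$ precedes $Y$ and each node of $Y$ follows its proper ancestors in $Y$. The first procedure makes an ordering normal. Sorting by earliest descendant is in the spirit of Peña's construction of the initial sequence [12].

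### NORMALIZE($\alpha$)

**do for each** tier

1. For $w\in Y$, let $a(w)$ be the least position in $\alpha$ of a descendant of $w$.
2. Rearrange the tier. List $X$ first, in its present order. Then list $Y$ by nondecreasing $a(w)$, breaking ties by a topological ordering of $D$.

**enddo**

For a normal ordering $\alpha$ and a block $T$, define
$$E_T(\alpha)=\{uv : v\in T,\ u\in B(v,W_\alpha(v))\}.$$
All normal orderings list the blocks in the same sequence. Consequently $E_T(\alpha)$ depends only on the order inside $T$, and it is the part of $K(\alpha)$ that lies in a fixed set of pairs, namely those whose later block is $T$. The blocks can therefore be optimized separately.

For a block $X$ we use the undirected graph $\Gamma$ on $S$ whose edges are all pairs inside $C$ and all pairs linked over $S$.

For a block $Y$, call $W$ *closed* if $S\subseteq W\subseteq S\cup Y$ and $An(W)\cap Y\subseteq W$. A *leaf* of $W$ is a node of $W\cap Y$ with no proper descendant in $W$. The orders of $Y$ allowed in a normal ordering are exactly those obtained, from right to left, by repeatedly removing a leaf from $S\cup Y$. Every set met along the way is closed.

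The next procedure looks for such an order using only edges from a prescribed set $K$. It is a backward greedy rule of the kind used by Lawler [8] and by Dor and Tarsi [5].

### PEEL($K$)

1. Initialize $W=S\cup Y$.
2. **do until** $W=S$
   Find a leaf $y$ of $W$ such that $uy\in K$ for all $u\in B(y,W)$.
   If there is none, **fail**; otherwise remove $y$ from $W$.
   **enddo**
3. Return the nodes of $Y$ in reverse order of removal.

The complete method follows. Its name continues the lettering of [9].

### METHOD C

1. Given $D$ and any ordering $\alpha$ extending the target, let $\gamma$ be the result of **NORMALIZE**($\alpha$).
2. **do for each** block $X$ with at least two nodes
   Find an inclusion-minimal chordal supergraph $\Gamma^*$ of $\Gamma$ inside $\Gamma_\gamma$.
   Reorder $X$ in $\gamma$ according to a perfect ordering of $\Gamma^*$ that begins with $C$.
   **enddo**
3. **do for each** block $Y$ with at least two nodes
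   List the edges of $E_Y(\gamma)$ and consider each listed edge $e$ once.
   If $e$ is still in $E_Y(\gamma)$ and **PEEL**($E_Y(\gamma)\setminus\{e\}$) succeeds, give $Y$ the returned order in $\gamma$.
   **enddo**
4. Apply the corrected **METHOD A** to $D$ and $\gamma$.

## 5 PROOF OF CORRECTNESS

The proof rests on five claims. The first is standard.

**Claim 1**: *If $G\le H$, then $K(G)\subseteq K(H)$, with equality exactly when $G$ and $H$ are equivalent. Hence every skeleton-minimal solution is inclusion-optimal.*

**Proof:** Two nodes are nonadjacent exactly when some set *d*-separates them. This gives the inclusion, and gives equality for equivalent DAG's. Suppose the skeletons agree, and let $u,v$ be nonadjacent neighbors of $w$. A set that separates $u$ from $v$ in $H$ also does so in $G$. In each DAG, the triple is a v-structure exactly when $w$ is outside this set. The v-structures therefore agree as well. ∎

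The second claim records properties of closed sets, akin to those of Markov blankets in ancestral sets [13].

**Claim 2**: *Let $W$ be closed.*

*(i) $An(W)\setminus W\subseteq Z$.*

*(ii) If $W'\subseteq W$ is closed, then nodes linked over $W'$ are linked over $W$.*

*(iii) If $y$ is a leaf of $W$, then any two nodes of $B[y,W]$ are linked over $W$.*

**Proof:** Part (i) follows from the definition. For (ii), a linking path in $M(W')$ lies in $M(W)$, and its interior is in $Z$ by (i).

For (iii), note that $y$ has no child in $An(W)$. Its neighbors in $M(W)$ are thus its parents, which form a clique. Given linking paths from $y$ to two nodes $p$ and $q$, their second nodes are equal or adjacent. Omitting $y$ leaves a walk from $p$ to $q$ with no interior node in $W$. ∎

The third claim shows that normalization never costs an independency.

**Claim 3**: *If $\alpha$ extends the target and $\alpha'$ is the result of* **NORMALIZE**($\alpha$)*, then $\alpha'$ is normal and $D_{\alpha'}\le D_\alpha$.*

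**Proof:** If $u\in Y$ is an ancestor of $w\in Y$, then $a(u)\le a(w)$. With the rule for ties, this shows that $\alpha'$ is normal.

Since $\le$ is transitive, we may assume that only one tier $V_j$ is rearranged. Put $G=D_{\alpha'}$. By Theorem 1, applied to $G$, it suffices to prove
$$B_G(v,W)\subseteq B(v,W)\quad\text{for every } v,\text{ where } W=W_\alpha(v).$$
If $v\notin V_j$, then $W=W_{\alpha'}(v)$. As $G$ is consistent with $\alpha'$, the set $B_G(v,W)$ consists of parents of $v$ in $G$, and these form $B(v,W)$.

Now let $v\in V_j$ have position $t$. All positions below refer to $\alpha$. The set
$$R=S\cup\{w\in Y: a(w)\le t\}$$
is a prefix of $\alpha'$, and $W\subseteq R\subseteq An(W)$. In particular, every $G$-ancestor of $W$ lies in $R$.

Take $u\in B_G(v,W)$ and a path that witnesses this. Every node of the path except $u$ has position at least $t$. Each edge $pq$ of the path lies in the $G$-family of some $w\in R$. We show that $M(W)$ has a walk from $p$ to $q$ whose interior nodes have positions at least $t$. Write $W'=W_{\alpha'}(w)$. Since $W'\subseteq R\subseteq An(W)$, the graph $M(W')$ is a subgraph of $M(W)$. There are three cases.

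1. *$w\in C$.* The whole $G$-family of $w$ lies in $C$. This is impossible, because $p$ or $q$ has position at least $t$.

2. *$w\in X$.* The order of $X$ was kept, so $w$ has the largest position in its $G$-family, and this position is at least $t$. Each $G$-parent of $w$ is joined to $w$ by a path of $M(W')$ with interior in $An(C)\setminus W'$. Such interior nodes lie in $Z$, or in $X$ after $w$. One of these paths, or two joined at $w$, gives the walk.

3. *$w\in Y$.* Then $W'$ is closed and $w$ is a leaf of it. By Claim 2, $p$ and $q$ are linked over $W'$ by a path with interior in $Z$.

Concatenating the walks gives a walk from $v$ to $u$ in $M(W)$ whose interior nodes have positions at least $t$. The only node of $W$ with such a position is $v$. A path extracted from the walk therefore links $v$ to $u$ over $W$. ∎

The remaining two claims deal with the two kinds of blocks.

**Claim 4**: *For a normal ordering $\alpha$, the edges of $\Gamma_\alpha$ are the pairs inside $C$ together with $E_X(\alpha)$.*

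**Proof:** Let $v\in X$, let $u$ precede $v$, and put $W=W_\alpha(v)$. Since $C\subseteq W\subseteq S$, we have $M(W)=M(S)$. A path linking $u$ and $v$ over $W$, when cut at its nodes in $S$, gives a path of $\Gamma$ with interior in $S\setminus W$. Conversely, each edge of such a path of $\Gamma$ has an end in $X$, and so is a pair linked over $S$. Expanding these edges gives a walk in $M(W)$ with interior outside $W$. Finally, $S\setminus W$ is the set of nodes of $\Gamma$ that come after both $u$ and $v$. ∎

**Claim 5**: **PEEL**($K$) *succeeds if and only if some normal ordering $\beta$ has $E_Y(\beta)\subseteq K$. When it succeeds, the returned order has this property.*

**Proof:** A returned order has the property by construction. Conversely, let $\beta$ have it, and let $W\ne S$ be any closed set. The node $y$ of $W$ that is last in $\beta$ is a leaf of $W$, and $W\subseteq W_\beta(y)$. By Claim 2(ii), $B(y,W)\subseteq B(y,W_\beta(y))$. So $y$ may be removed, and the procedure never fails. ∎

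These claims give the main result.

**Theorem 4**: *Let $D$ be any DAG, $\prec$ any tiered target, and $\alpha$ any ordering extending $\prec$. In time $O(n^3(n+m))$,* **METHOD C** *transforms $D$ by arc reversals into a solution that is skeleton-minimal and inclusion-optimal, and whose skeleton is contained in that of $D_\alpha$.*

**Proof:** The ordering $\gamma$ is normal after Step 1 and remains so. By Theorem 2 the output is the solution $D_\gamma$. Step 1 adds no edge to the skeleton, by Claims 1 and 3.

After Step 2 treats a block $X$, the graph $\Gamma_\gamma$ is chordal and lies between $\Gamma$ and $\Gamma^*$, by Theorem 3(i). Hence $\Gamma_\gamma=\Gamma^*$. By Claim 4, no edge was added. Every $\Gamma_\beta$ is a chordal supergraph of $\Gamma$, so no normal $\beta$ has $E_X(\beta)\subsetneq E_X(\gamma)$.

During Step 3 the set $E_Y(\gamma)$ only shrinks. Suppose that at the end some normal $\beta$ has $E_Y(\beta)\subseteq E_Y(\gamma)\setminus\{e\}$, where $e\in E_Y(\gamma)$. The same inclusion held when $e$ was considered. By Claim 5, $e$ would have been removed then, a contradiction.

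Thus $K(\gamma)\subseteq K(\alpha)$, and no block can be improved. Suppose now that a solution $H$ has $K(H)\subsetneq K(\gamma)$. Take an ordering that extends $\prec$ and is consistent with $H$, and normalize it to $\beta$. Theorem 1 and Claims 1 and 3 give $K(\beta)\subseteq K(H)\subsetneq K(\gamma)$. Then $E_T(\beta)\subsetneq E_T(\gamma)$ for some block $T$, which we have excluded. So $D_\gamma$ is skeleton-minimal, and it is inclusion-optimal by Claim 1.

It remains to assess the running time. A set $B(v,W)$ is found in time $O(n+m)$ by searching the incidence graph of nodes and families. Steps 1 and 4 take time $O(n^3)$. In Step 2, at most $n|X|$ edges of $\Gamma_\gamma$ lie outside $\Gamma$. By Theorem 3, all blocks $X$ together take time $O(n^4)$.

In a round of **PEEL**, group the families of the nodes of $An(W)$ into classes, merging those that share a node of $Z$. A leaf $y$ belongs to none of these families but its own. Hence $B[y,W]$ is the set of nodes of $W$ occurring in the class of that family. The leaves, the classes and these sets are all found in time $O(n+m)$.

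To test the leaves, keep for each $y$ a list, initially of the nodes $u\ne y$ with $uy\notin K$. For each class, mark its nodes in $W$. For each leaf whose family is in the class, discard list entries until a marked one is met. By Claim 2(ii), a discarded node never re-enters $B(y,W)$. So $y$ is removable exactly when its list is empty. At most $n|Y|$ entries are discarded in all, and a call takes time $O(|Y|(n+m))$.

There are at most $n|Y|$ calls per block. Step 3 therefore takes time $O\big(\sum_Y n|Y|^2(n+m)\big)=O(n^3(n+m))$. ∎

For a total ordering, one DAG has both the fewest adjacencies and the most independencies. For tiers there may be several optima, but the two criteria still select the same ones.

**Theorem 5**: *For a tiered target, a solution is skeleton-minimal if and only if it is inclusion-optimal. If a solution $H$ is not skeleton-minimal, a solution $G\le H$ with fewer arcs can be found in polynomial time.*

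**Proof:** By Claim 1 it suffices to prove the second statement. Theorem 1 and Claim 3 give a normal $\alpha$ with $D_\alpha\le H$. We are done unless $K(\alpha)=K(H)$. In that case **METHOD C**, started from $\alpha$, finds a normal ordering with a strictly smaller skeleton. Copy into $\alpha$ its order on one block where it improves on $\alpha$. This gives a normal $\beta$ that differs from $\alpha$ in one block only, with $K(\beta)\subsetneq K(\alpha)$.

*Suppose the block is some $X$.* Put $G=D_\beta$. As in Claim 3, to prove $G\le D_\alpha$ we need only check that $B_G(v,W)\subseteq B(v,W)$ for $v\in X$ and $W=W_\alpha(v)$. All $G$-ancestors of $W$ lie in $S$. Their $G$-families are cliques of $\Gamma_\beta$, and $\Gamma_\beta\subseteq\Gamma_\alpha$ by Claim 4. A path witnessing $u\in B_G(v,W)$ is therefore a path of $\Gamma_\alpha$ whose interior comes after $v$ in $\alpha$. Since $\alpha$ is perfect for $\Gamma_\alpha$, Theorem 3(i) gives $uv\in\Gamma_\alpha$. By Claim 4, $u\in B(v,W)$.

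*Suppose the block is some $Y$.* Let $W$ be the set of nodes that precede the longest common suffix of $\alpha$ and $\beta$. It is closed. Let $y$ be its last node in $\beta$, and let $x\in W$ be the immediate successor of $y$ in $\alpha$. Interchange $y$ and $x$ to obtain $\alpha'$. Since $y$ is a leaf of $W$, the ordering $\alpha'$ is normal. We show that $D_{\alpha'}\le D_\alpha$.

Put $U=W_\alpha(x)$, so that $x$ and $y$ are both leaves of $U$. By Claim 2(ii), $B(y,U)\subseteq B(y,W)$. The nodes of the latter set are adjacent to $y$ in $K(\beta)$, hence in $K(\alpha)$. So every node of $B(y,U)\setminus\{x\}$ is a parent of $y$ in $D_\alpha$. Claim 2(ii) gives the reverse inclusion, and thus
$$B(y,U)\setminus\{x\}=B(y,U\setminus\{x\}).\tag{1}$$

If $x$ and $y$ are not linked over $U$, then by (1) the parents of $y$ do not change. Those of $x$ can only shrink, by Claim 2(ii). Thus $D_{\alpha'}$ is a subgraph of $D_\alpha$.

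If they are linked, Claim 2(iii) gives $B[x,U]=B[y,U]$. With (1), this says that $y\to x$ is covered in $D_\alpha$. Reversing it gives an equivalent DAG consistent with $\alpha'$, which contains $D_{\alpha'}$ by Theorem 1.

In both cases $D_{\alpha'}\le D_\alpha$. If the skeleton has shrunk, take $G=D_{\alpha'}$. Otherwise repeat with $\alpha'$ in place of $\alpha$. Each interchange reduces the number of pairs ordered differently from $\beta$. As $K(\beta)\ne K(\alpha)$, the skeleton shrinks within $|Y|^2$ steps. ∎

**Corollary 1**: *Given a tiered target and any solution $H$, one can decide in polynomial time whether $H$ is inclusion-optimal. One can also find in polynomial time a skeleton-minimal solution that retains every independency of $H$.*

**Proof:** Start **METHOD C** from an ordering that extends the target and is consistent with $H$. By Theorems 4 and 5, $H$ is inclusion-optimal exactly when the output has skeleton $K(H)$. For the second part, apply Theorem 5 at most $n^2$ times. ∎

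## 6 ARBITRARY PARTIAL ORDERS

We turn to the second question of the introduction. Constraints of a very simple form inside one tier already make the problem hard.

**Theorem 6**: *Given a DAG and a target, it is NP-complete to decide whether some solution is not a complete DAG. This holds even if the target consists of three tiers together with pairwise disjoint constraints $u\prec v$ inside the first tier. For such targets it is therefore NP-hard to find a skeleton-minimal solution, or an inclusion-optimal one.*

**Proof:** By Theorem 1, the question is whether $D_\alpha$ is incomplete for some ordering $\alpha$ extending the target. This is in *NP*. The last assertion follows from the first two, because a complete DAG is optimal in neither sense when an incomplete solution exists.

We reduce from 3-SAT, assuming at least one clause. An *occurrence* $o=(j,i)$ is the $i$th literal of clause $j$. Two occurrences *conflict* if their literals are complementary. The DAG has nodes $h,v,s$, and nodes $x_o,b_o,c_o,d_o,g_o$ for each occurrence. Its arcs are:

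- $h\to x_{j1}\to x_{j2}\to x_{j3}\to v$, for each clause $j$;
- arcs into $b_o$ from $v$ and $g_o$;
- arcs into $c_o$ from $h$, $x_o$, $b_o$, and every $g_{o'}$ such that $o'$ conflicts with $o$;
- arcs into $d_o$ from $h$ and $b_o$;
- arcs into $s$ from all other nodes.

Listing the nodes by type as $h,g,x,v,b,c,d,s$ shows that there is no cycle. The third tier consists of $h$ and the $g_o$, the second of $s$, and the first of all other nodes. The additional constraints are $c_o\prec x_o$ and $d_o\prec b_o$.

If a prefix contains $s$, all its nodes are linked, because the family of $s$ is $V$. Only prefixes of the first tier matter.

*Suppose the formula is satisfiable.* Fix a satisfying assignment, and let $J$ contain one true occurrence from each clause. The set
$$W=\{v\}\cup\{x_o,b_o,c_o,d_o: o\in J\}$$
is a prefix, ending in $v$, of an ordering that extends the target. Let $R$ consist of the $g_o$ with $o\in J$, and of the nodes $x_{ji}$ that come strictly after the chosen one on the path of their clause.

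The set $An(W)$ does not contain $s$, or any $b_o,c_o,d_o$ with $o\notin J$. Also, no two members of $J$ conflict. Hence the only families of nodes of $An(W)$ that meet $R\cup\{v\}$ are those of $v$, of nodes of $R$, and of the $b_o$ with $o\in J$. All of these lie in
$$R\cup\{v\}\cup\{x_o,b_o:o\in J\}.$$
A path of $M(W)$ from $v$ thus stays in $R$ until it reaches some $x_o$ or $b_o$ in $W$. So $v$ is linked to no $c_o$ with $o\in J$, and the resulting DAG is incomplete.

*Suppose two nodes are not linked over a prefix $W$ of the first tier.* The node $h$ is an ancestor of every node of that tier, so $h\in An(W)\setminus W$. Every node of $W\setminus\{v\}$ is adjacent to $h$ in $M(W)$. Indeed, $c_o$ and $d_o$ are children of $h$, while $x_o\in W$ forces $c_o\in W$, and $b_o\in W$ forces $d_o\in W$. It follows that $v\in W$, and that $M(W)$ has no path from $v$ to $h$ with interior outside $W$.

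Let $J=\{o:x_o\in W\}$. Every clause has an occurrence in $J$, since otherwise its directed path would be such a path. Suppose that $o,o'\in J$ conflict. Then $c_o,c_{o'}\in W$, and so $b_o\in An(W)$. The family of $b_o$ joins $v$ to $g_o$, and that of $c_{o'}$ joins $g_o$ to $h$. This is again a forbidden path. The literals in $J$ can therefore all be made true, and they satisfy the formula. ∎

The constraints in this reduction lie in a block $Y$. Constraints that start in a block $X$ cause no such difficulty. Call a graph *$\prec$-chordal* if it has a perfect ordering that extends $\prec$. The following claim extends a lemma of Rose, Tarjan and Lueker [14], who proved it for the empty target. The observation about $K^+$ in its proof is also theirs.

**Claim 6**: *If $K'\subsetneq K$ are $\prec$-chordal graphs on the same nodes, then $K\setminus\{e\}$ is $\prec$-chordal for some edge $e\in K\setminus K'$.*

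**Proof:** We use induction on the number of nodes. Let $\alpha$ and $\beta$ be perfect orderings of $K$ and $K'$, respectively, that extend $\prec$. Let $z$ be last in $\alpha$. If some edge at $z$ lies in $K\setminus K'$, delete it; $\alpha$ remains perfect. Otherwise $z$ has the same neighborhood $N$ in both graphs, and $N$ is a clique of $K$. Let $K^+\subseteq K$ be obtained from $K'$ by making $N$ a clique.

The ordering $\beta$ is perfect for $K^+$. To see this, let $p,q$ be earlier neighbors of $w$ in $K^+$. If the edges $wp,wq$ are both old or both new, then $pq\in K^+$. Suppose only $wp$ is new. Then $z$ precedes $w$ in $\beta$, for otherwise $p$ and $w$ would be nonadjacent earlier neighbors of $z$ in $K'$. So $z$ and $q$ are earlier neighbors of $w$ in $K'$. Hence $q\in N\cup\{z\}$, and $pq\in K^+$.

If $K^+\ne K$, apply the induction hypothesis to these two graphs with $z$ removed. The edge obtained does not lie inside $N$. Appending $z$ to the resulting perfect ordering proves the claim.

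If $K^+=K$, then $\beta$ is perfect for both $K$ and $K'$. Choose $uw\in K\setminus K'$ whose later end $w$ is as late as possible in $\beta$. No node after $w$ is adjacent in $K$ to both $u$ and $w$, since both edges would be in $K'$ and would force $uw\in K'$. So $\beta$ remains perfect when $uw$ is deleted. ∎

**Theorem 7**: *A skeleton-minimal, and hence inclusion-optimal, solution can be derived by arc reversals in polynomial time in each of the following cases:*

*(a) $D$ has no v-structure, and the target is any partial order.*

*(b) $D$ is any DAG, and the target consists of tiers together with constraints $u\prec v$ inside tiers, where each such $u$ is an ancestor of a node in an earlier tier.*

**Proof:** Being $\prec$-chordal is inherited by induced subgraphs. It can therefore be tested by repeatedly removing a node that is $\prec$-maximal among those remaining and whose remaining neighbors form a clique.

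Given any graph $\Gamma$, start from $\Gamma_\alpha$ for some $\alpha$ extending $\prec$. Delete edges outside $\Gamma$, one at a time, for as long as some deletion leaves the graph $\prec$-chordal. By Claim 6, the final graph is a minimal $\prec$-chordal supergraph of $\Gamma$. Let $\gamma$ be a perfect ordering of it that extends $\prec$. By Theorem 3(i), the final graph equals $\Gamma_\gamma$, and no $\beta$ extending $\prec$ has $\Gamma_\beta\subsetneq\Gamma_\gamma$.

For (a), let $\Gamma$ be the skeleton of $D$. Every $M(W)$ is a subgraph of $\Gamma$. Conversely, take a shortest path of $\Gamma$ between two nodes of $W$ with interior outside $W$. It has no chord, and so no head-to-head node. Its nodes are thus ancestors of its ends, and it lies in $M(W)$. Hence $K(\beta)=\Gamma_\beta$ for every $\beta$, and $D_\gamma$ is skeleton-minimal by Theorem 1. Theorem 2 supplies the reversals.

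For (b), **NORMALIZE** preserves the added constraints, since it puts $X$ first and keeps its order. No constraint lies inside a block $Y$. In Step 2 of **METHOD C**, order $X$ by the deletion procedure above, with the target restricted to $S$. The order inside the initial clique $C$ is immaterial. The correctness argument of Theorem 4 then applies to the normal orderings that extend the target. ∎

## 7 SUMMARY

We extended the theorem of Matzkevich and Abramson, in Peña's corrected form, from total orderings to tiered targets:

- For every BN and every tiered target, arc reversals yield in polynomial time an *I*-map whose adjacencies are minimal, and whose independencies are maximal, under inclusion among all *I*-maps that agree with the tiers. For such targets the two properties are equivalent.

The method rests on a rule for completing the target:

- Within a tier, no independency is lost by placing the ancestors of earlier tiers first, and the other nodes after them in a suitable topological order. The first group is then ordered by minimal triangulation, and the second by peeling leaves.

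For arbitrary partial orders the task is *NP*-hard, but it stays polynomial for BN's without v-structures. We do not know the complexity when the target totally orders some of the nodes and leaves the others entirely free.
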